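# A DICHOTOMY FOR EXTENDING PARTIALLY DEFINED BOOLEAN FUNCTIONS IN ADDITIVE, THRIFT-COMPATIBLE CLASSES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Call a class of Boolean functions *additive* if it is closed under disjunction of functions on disjoint variables. Call it *thrift-compatible* if, whenever it contains a theory for some data, it contains a thrifty (prime and irredundant) one. For every class with both properties, we prove that the extension problem is polynomial if the class is closed under all disjunctions, and NP-hard otherwise. Hardness persists when a small constant fraction of errors is allowed and the class is enlarged to any thrift-compatible class that still omits one of these disjunctions. For the same classes we classify best-fit extension and, assuming NP ≠ RP, proper learning. Neither property can be dropped from the dichotomy unless NP ⊆ P/poly.

## 1. Introduction

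The problem studied in this paper is to determine which hypotheses about a cause-effect relationship can be checked efficiently against a list of observations. In the model of Crama, Hammer and Ibaraki [10], the observations form a partially defined Boolean function and a hypothesis is a class $K$ of Boolean functions. The *extension problem* asks whether some member of $K$ agrees with the data. In [10] this problem is solved in polynomial time for positive, low-order and threshold functions, and is shown to be NP-complete for unate functions.

Many other classes have since been examined individually, notably by Pitt and Valiant [16] and by Boros, Ibaraki and Makino [6]; see also chapter 12 of [9]. Classes closed under composition are treated along Post's lattice by ten Cate [8], but unate, Horn and low-order functions are not of this kind. We know of no earlier criterion that separates the easy cases from the hard ones among such hypotheses.

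We obtain a criterion from a remark that recurs in [10]. Data with a positive, unate or low-order theory always have a *thrifty* theory of the same kind, while this fails for threshold functions. We take this property as an axiom. Our second axiom, additivity, says that two admissible explanations involving disjoint sets of factors may act as alternative causes. Uncountably many classes satisfy both axioms. For all of them we prove:

> The extension problem is polynomial if the class is closed under disjunction, and NP-hard otherwise.

The classes on the easy side only bound the numbers of present and of absent factors in each pattern. Hence, under the two axioms and unless P = NP, no condition relating different patterns to one another can be enforced efficiently.

We also determine how far such a hypothesis must be relaxed, among thrift-compatible classes, before it becomes tractable. The relaxation must contain *every* disjunction of members of the original class. Further, exactly five of our classes admit efficient error minimization (unless P = NP). Only the classes of bounded order that are closed under disjunction are properly learnable in Valiant's model [19] (unless NP = RP).

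All this rests on one theorem. For any fixed function $g$, it is NP-hard to tell data explained by variable-disjoint copies of the terms of $g$ from data in which every thrifty theory has $g$ as a restriction. The theorem plays a part similar to that of Lewis and Yannakakis [13] for node deletion in graphs. Its proof uses Label Cover and the long code [4], decoded into short lists as in work on promise satisfiability [3,7]. These tools are standard. What makes them applicable to all our classes at once is that the minimality of a pattern confines it to a single copy of $g$.

The dichotomy does not cover threshold functions or theories with a bounded number of terms. Section 7 shows that some restriction of scope is needed.

## 2. Hypotheses and Boolean formalism

A small example shows the distinction we are after.

**EXAMPLE 1**

Three factors have been recorded on four occasions.

| Occasion | $x_1$ | $x_2$ | $x_3$ | Effect |
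|---|---|---|---|---|
| 1 | 1 | 1 | 0 | 1 |
| 2 | 0 | 1 | 1 | 1 |
| 3 | 1 | 0 | 1 | 0 |
| 4 | 0 | 1 | 0 | 0 |

The first occurrence of the effect can be attributed to $x_1x_2$ or to $x_1\bar x_3$, and the second to $x_2x_3$ or to $\bar x_1x_3$. An analyst who wants a positive theory can treat the two occurrences separately. An analyst who wants a unate theory cannot: each of the four explanations is unate, but only one of the four resulting theories is.

A *partially defined Boolean function* $f=(T,F)$ is a pair of disjoint subsets of $\{0,1\}^n$. Their $m=|T|+|F|$ elements are the *observations*. An *extension*, or *theory*, is a Boolean function equal to 1 on $T$ and to 0 on $F$.

A *term* is a conjunction of literals on distinct variables, and it *covers* the vectors where it equals 1. A term is *valid* if it covers no vector of $F$. A *pattern* is a valid term which covers some vector of $T$ and ceases to be valid when any literal is deleted. A theory is *thrifty* if it is a disjunction of patterns, none of which can be deleted without uncovering a vector of $T$. The empty disjunction is 0 and the empty term is 1.

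Any disjunctive normal form (DNF) of an extension can be simplified to a thrifty theory in polynomial time. First delete literals as long as the terms stay valid, and then delete terms as long as $T$ stays covered.

We disregard inessential variables. A *class* is a set of Boolean functions which contains both constants and is closed under one-to-one renaming of variables. A class $K$ is

* *thrift-compatible* if every $f$ with an extension in $K$ has a thrifty extension in $K$;
* *additive* if $\psi\vee\psi'\in K$ whenever $\psi,\psi'\in K$ depend on disjoint sets of variables.

We write $K^\vee$ for the class of all finite disjunctions of members of $K$, with shared variables allowed. In every algorithmic question the class is fixed and the input is the list of observations.

Say that $K$ is *closed under simplification* if it consists of the functions represented by a family of DNFs which is closed under renaming variables, deleting terms, and deleting literals from terms. By the procedure above, such a class is thrift-compatible. Each of the following conditions on a DNF, and each combination of them, defines an additive class closed under simplification:

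* it is positive, or unate, or of order at most $k$ (no term has more than $k$ literals);
* it is Horn (at most one complemented variable per term), or becomes Horn when some variables are complemented;
* it is q-Horn [5], that is, the literals can be given nonnegative weights such that complementary literals have total weight 1 and each term has weight at most 1;
* it is read-$k$ (no variable occurs more than $k$ times);
* its term-variable incidence graph is planar, or has treewidth at most $k$.

A continuum of further examples is given by the positive DNFs of order at most 2 whose graph has no cycle with length in a prescribed set. Threshold functions are neither additive nor thrift-compatible (example 6 in [10]).

## 3. Shapes of patterns

The *shape* of a term with $p$ uncomplemented and $q$ complemented variables is $(p,q)$. An *ideal* is a nonempty set $S$ of shapes which is closed downward in the coordinatewise order.

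Let $D(S)$ be the class of functions having a DNF all of whose terms have shapes in $S$. Let $R(S)$ be the subclass for which this DNF can be chosen read-once. For a class $K$, let $S(K)$ be the set of shapes of the terms that belong to $K$.

A *restriction* of a function is obtained by fixing some variables and possibly renaming the others.

**THEOREM 1**

Let $K$ be thrift-compatible. Then $K$ is closed under restriction, $S(K)$ is an ideal, and $K^\vee=D(S(K))$. If $K$ is also additive, then $R(S(K))\subseteq K$.

*Proof*

Let $\psi\in K$ and fix some of its variables. Take as observations all vectors of the resulting subcube, labelled by $\psi$. These data have a thrifty extension in $K$. A literal on a fixed variable is either false on all observations or true on all of them, so it occurs in no pattern. The thrifty extension therefore equals the restriction of $\psi$. This proves closure under restriction, and it follows that $S(K)$ is an ideal.

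Next let $\psi\in K$ and $\psi(X)=1$. The data $(\{X\},\psi^{-1}(0))$ have a thrifty extension in $K$, which must be a single pattern $P_X$. Thus $P_X\in K$, $P_X(X)=1$ and $P_X\le\psi$. Hence $\psi=\bigvee_XP_X\in D(S(K))$. This gives $K^\vee\subseteq D(S(K))$. The reverse inclusion and the last assertion follow from the definitions. □

The next result extends the familiar procedures for positive, low-order and Horn theories [6,10].

**THEOREM 2**

For every fixed ideal $S$, one can decide in polynomial time whether $f$ has an extension in $D(S)$, and construct a thrifty one if it does.

*Proof*

The minimal shapes outside $S$ form an antichain in $\mathbb N^2$, so there are finitely many of them. Let $d\ge1$ be at least as large as all their coordinates. Then $(p,q)\in S$ if and only if $(\min(p,d),\min(q,d))\in S$.

It suffices to look, separately for each $X\in T$, for a valid term with shape in $S$ that covers $X$. If such a term has at least $d$ uncomplemented variables, we may add to it all the variables equal to 1 in $X$. It stays valid, covers $X$, and keeps its shape in $S$. The same applies to complemented variables. Hence only $O(n^{2d})$ terms need be tried for each $X$. If every $X$ is covered, we simplify the disjunction of the terms found. □

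## 4. Unavoidable restrictions

By theorem 1, an additive and thrift-compatible class lies between $R(S)$ and $D(S)$ for some ideal $S$. The terms of a theory in $R(S)$ share no variables, while those of a theory in $D(S)$ may overlap arbitrarily. The following theorem shows that it is hard to tell these two extremes apart.

**THEOREM 3**

Let $S$ be an ideal and let $g\in D(S)$ be nonconstant. There are a constant $\delta>0$ and a polynomial-time algorithm which transforms an instance of Satisfiability into a partially defined function $f$, with $m$ observations, such that:

(i) if the instance is satisfiable, then $f$ has an extension in $R(S)$;

(ii) if it is not, and $f'$ is obtained from $f$ by discarding at most $\delta m$ observations, then every thrifty theory of $f'$ has $g$ as a restriction.

The proof is in the appendix. In outline, the variables of $f$ come in blocks, each carrying a copy of $g$. The vectors of $F$ force the relevant patterns to lie within single blocks. A theory that avoids $g$ must then leave some true point of $g$ unexplained in each block. The vectors of $T$ are chosen so that these omitted points determine a good solution of a Label Cover instance.

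## 5. Tractable hypotheses

We now allow two classes. The data are known to have a theory in $K$, and the analyst will accept any theory in a larger class $K'$.

**THEOREM 4**

Let $K\subseteq K'$ be thrift-compatible classes, and let $K$ be additive.

(a) If $K^\vee\subseteq K'$, then from any $f$ that has an extension in $K$ one can construct, in polynomial time, a thrifty extension in $K'$.

(b) Otherwise there is $\delta>0$ for which it is NP-hard to distinguish the following two cases: $f$ has an extension in $K$; every member of $K'$ misclassifies more than $\delta m$ observations.

*Proof*

Put $S=S(K)$, so that $R(S)\subseteq K\subseteq D(S)=K^\vee$ by theorem 1. Part (a) follows from theorem 2.

For (b), choose $g\in D(S)\setminus K'$. It is nonconstant, so theorem 3 applies. A satisfiable instance gives data with an extension in $R(S)\subseteq K$.

Suppose that the instance is unsatisfiable and that some member of $K'$ misclassifies at most $\delta m$ observations. Discard these observations. The remaining data have an extension in $K'$, and hence a thrifty extension in $K'$. This extension has $g$ as a restriction. Theorem 1 gives $g\in K'$, a contradiction. □

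Taking $K'=K$, and using theorem 2 for the decision problem, we obtain the dichotomy.

**COROLLARY**

Let $K$ be additive and thrift-compatible. If $K$ is closed under disjunction, then $K=D(S)$ for an ideal $S$ and its extension problem is polynomial. Otherwise its extension problem is NP-hard. □

Proving hardness now takes only one function in $K^\vee\setminus K'$.

**EXAMPLE 1 (continued)**

The theory $x_1\bar x_3\vee\bar x_1x_3$ is a disjunction of unate functions and is not unate. This alone yields the NP-hardness of unate extension, theorem 8 of [10]. It also shows that finding a unate theory stays NP-hard when the data have a read-once theory of order 2 and a small fraction of errors is tolerated.

**EXAMPLE 2**

Let $g=\bigvee_{1\le i<j\le w}x_ix_j$. In any DNF of $g$, a term covering the vector with ones exactly in positions $i$ and $j$ has uncomplemented part $x_ix_j$. Hence each variable occurs at least $w-1$ times, and the incidence graph contains a subdivision of the complete graph on $w$ vertices.

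Suppose that the data are known to have a positive read-once theory of order 2. By theorem 4, for every fixed $k$, it is NP-hard to find a consistent DNF that is read-$k$. The same holds for treewidth at most $k$ and for planarity.

**EXAMPLE 3**

Every DNF of the parity of three variables contains its four minterms. Their total weight is 6 under any weighting allowed in the definition of q-Horn. So it is NP-hard to find a q-Horn theory for data that have a read-once theory of order 3.

Exchanging $T$ and $F$ gives the corresponding statements for conjunctive normal forms, that is, for the theories of prevention in section 9 of [10].

## 6. Special theories

### 6.1. BEST-FIT THEORIES

Let the observations carry positive integer weights. The *best-fit problem* [6] asks for a member of $K$ that minimizes the total weight of the misclassified observations. Its polynomial solvability for positive functions is known; see [6].

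**THEOREM 5**

Let $K$ be additive and thrift-compatible. The best-fit problem is polynomial if $K$ is one of the following five classes:

* the constants;
* the positive functions;
* the negative functions;
* the disjunctions of a positive and a negative function;
* all functions.

For every other such $K$, the optimum is NP-hard to approximate within any constant factor.

*Proof*

The first and last classes are trivial. For the fourth, order the observations coordinatewise. The possible sets of zeros are exactly the differences $I\setminus J$, where $J\subseteq I$ are closed downward. With $\alpha$ and $\beta$ the characteristic vectors of $I$ and $J$, these conditions read

$$\alpha_X\ge\alpha_Y,\quad \beta_X\ge\beta_Y\quad(X\le Y),\qquad 0\le\beta_X\le\alpha_X\le1 .$$

The value assigned to $X$ is $1-\alpha_X+\beta_X$, so the error is linear. The system is totally unimodular, and linear programming solves the problem. Imposing $\beta=0$ gives the positive functions, and imposing $\alpha=1$ gives the negative ones.

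Now let $K$ be none of the five. If $K\ne K^\vee$, then it is NP-hard to decide whether the optimum is zero. So let $K=D(S)$. The five classes correspond precisely to the ideals whose minimal excluded shapes lie in $\{(1,0),(0,1),(1,1)\}$. By symmetry we may therefore assume that $S$ has a minimal excluded shape $(p,q)$ with $p\ge2$.

We reduce from Hitting Set, which is NP-hard to approximate within any constant factor (see corollary 1.5 of [11]). Let $\mathcal E$ be a family of nonempty subsets of $\{1,\dots,N\}$. By duplicating elements we may assume that each set has at least two elements. Take variables $y_1,\dots,y_N$ and a term $Q$ of shape $(p-2,q)$ on further variables. Let $A$ be the assignment to the latter that satisfies $Q$. The observations are:

* $(A,1_E)\in T$ for $E\in\mathcal E$, of weight $N+1$;
* $(A',1_E)\in F$ for $E\in\mathcal E$ and $A'$ differing from $A$ in one coordinate, of weight $N+1$;
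* $(A,0)\in F$, of weight $N+1$;
* $(A,1_{\{i\}})\in F$ for each $i$, of weight 1.

A hitting set $H$ gives the theory $\bigvee_{i\in H}Qy_i\in D(S)$, of error $|H|$.

Conversely, take a DNF with shapes in $S$ and error at most $N$. A term covering $(A,1_E)$ contains $Q$, since it covers no $(A',1_E)$. As $(p,q)\notin S$, it contains at most one uncomplemented $y_i$. It contains at least one, since it does not cover $(A,0)$. Then $i\in E$, and the term covers $(A,1_{\{i\}})$. The misclassified observations thus give a hitting set, and the two optima are equal. □

### 6.2. LEARNABLE THEORIES

It is remarked in [10] that some of Valiant's learnable classes are also among the most tractable for extension. Under our axioms the connection can be stated exactly.

We call $K$ *properly learnable* if it can be learned from random examples, under every distribution, by an algorithm with two properties. Its running time is polynomial in $n$, in the length of a shortest DNF of the target, and in the inverse error and failure probabilities. Its output, whatever examples it receives, is a DNF of a member of $K$.

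**THEOREM 6**

Assume NP ≠ RP, and let $K$ be additive and thrift-compatible. Then $K$ is properly learnable if and only if $K=D(S)$ for a finite ideal $S$.

*Proof*

For finite $S$ there are polynomially many terms with shapes in $S$. Valiant's algorithm [19] outputs the disjunction of those that cover no negative example.

If $K\ne K^\vee$, we use the argument of [16] on the instances constructed for theorem 4(b), with $K'=K$. Run the learner for its allotted time on the uniform distribution over the observations, with error parameter $\delta$. Accept if its output makes at most $\delta m$ errors. In the satisfiable case there is a read-once target, of length at most $n$, and we accept with high probability. In the other case we never accept. Hence NP = RP.

Finally let $K=D(S)$ with $S$ infinite. Then $K$ contains all positive functions or all negative functions. Introducing a new variable for the complement of each variable, as in [12], turns a proper learner for $K$ into one that learns arbitrary DNFs with DNF hypotheses. By [1], such a polynomial-time learner exists only if NP = RP. □

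### 6.3. SPARSE THEORIES

In theorem 3 the function $g$ is fixed. For the number of occurrences of a variable, we can determine how the unavoidable loss grows with the size of the data.

**THEOREM 7**

(a) Fix $k$. If $f$ has a read-once DNF extension of order at most $k$, then a thrifty theory of order at most $k$, with a DNF in which each variable occurs $O(\log(2mn))$ times, can be found in randomized polynomial time.

(b) For some $c>0$ it is NP-hard to distinguish the following two cases: $f$ has a positive read-once DNF extension of order 2; in every DNF extension of $f$, some variable occurs more than $c\log(2mn)$ times.

Part (a) is an application of randomized rounding [17]. Part (b) adapts the set systems used for Set Cover in [14,15]. Both are proved in the appendix.

## 7. The role of the two assumptions

The dichotomy does not extend to all thrift-compatible classes, nor to all additive ones, unless NP ⊆ P/poly.

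**THEOREM 8**

There exist

(a) a class closed under simplification, and

(b) a class closed under restriction and under all disjunctions,

whose extension problems belong to P/poly but not to P. In particular, these problems are not NP-hard unless NP ⊆ P/poly.

*Proof*

(a) Let $L$ be a set of odd integers, each at least 3, whose unary encoding is not in P. Call a term *small* if its shape is at most $(2,2)$. Consider the DNFs that have a variable $x$, the *hub*, such that:

* every term is small, or has one of the forms $xyy'$ and $\bar x\bar y\bar y'$;
* the graph of the pairs $yy'$ that occur in both forms has no cycle with length in $L$.

This family is closed under deleting terms and literals. Let $K_L$ be the class it represents.

We first solve the extension problem in polynomial time, given $L\cap\{1,\dots,n\}$ as advice. Try each variable $x$ as the hub. Let $\Phi$ be the disjunction of all valid terms of the permitted forms. If $\Phi$ does not cover $T$, reject this hub. Otherwise let $\Gamma$ be the graph of the pairs that occur in $\Phi$ in both forms. We can tell whether $\Gamma$ has zero, one or several odd cycles: find one, and test bipartiteness after removing each of its edges in turn.

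If $\Gamma$ has no odd cycle, or has just one and its length is not in $L$, then $\Phi$ is a solution. If it has just one and its length is in $L$, then a solution with this hub must omit a term on that cycle. We try each such omission.

If $\Gamma$ has distinct odd cycles $\Gamma_0$ and $\Gamma_1$, a solution always exists. Keep the valid small terms, the terms $xyy'$ with $yy'\in\Gamma_1$, and the terms $\bar x\bar y\bar y'$ with $yy'\in\Gamma_0$. The pairs occurring in both forms make up $\Gamma_0\cap\Gamma_1$, which has no cycle.

To see that $T$ is covered, let $X\in T$ be covered by no valid small term. Suppose that $x=1$ in $X$; the other case is symmetric. Then some valid term $xyy'$ covers $X$. If both ends of an edge $uu'\in\Gamma_1$ were 0 in $X$, then $yy'\bar u\bar u'$ would cover $X$. This term is small, and it is valid because it implies $xyy'\vee\bar x\bar u\bar u'$. So there is no such edge. Since $\Gamma_1$ is odd, it has an edge with both ends equal to 1, and the corresponding term covers $X$.

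We now reduce $L$ to the complement of the extension problem. For odd $l\ge3$ take variables $x,y_1,\dots,y_l$, with indices modulo $l$. Let $X_i$ have $x=y_i=y_{i+1}=1$, the other $y_j$ alternating $0,1,\dots,0$ around the cycle. Let $T$ consist of the $X_i$ and their complements. Let $F$ consist of the vectors obtained from $X_i$, or from its complement, by changing one of $x,y_i,y_{i+1}$. Then

$$\bigvee_{i=1}^{l}\,(xy_iy_{i+1}\vee\bar x\bar y_i\bar y_{i+1})\tag{1}$$

is an extension, and it belongs to $K_L$ if $l\notin L$.

On the other hand, a valid term covering $X_i$ contains $xy_iy_{i+1}$, and if it has a permitted form it equals $xy_iy_{i+1}$. The same holds for the complements. So every solution contains all terms of (1), and its hub must be $x$. Hence an extension in $K_L$ exists exactly when $l\notin L$.

(b) Let $p_i$ be the least prime above $2^i$. Let $L$ be an infinite subset of $\{p_1,p_2,\dots\}$ whose unary encoding is not in P. Take the class of all disjunctions of conditions

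$$a_0+a_1x_1+\dots+a_nx_n\not\equiv0\pmod p,\qquad p\in L .$$

It is closed under restriction and disjunction. An extension exists if and only if each $X\in T$ lies outside the affine hull of $F$ modulo some $p\in L$.

A prime $p>(n+1)!$ divides no nonzero minor of a 0-1 matrix with $n+1$ columns. For all such primes, membership in the affine hull is therefore the same as over the rationals. The remaining primes of $L$ number $O(n\log n)$ and can be supplied as advice. So the problem is in P/poly.

Given an odd prime $p$, put $n=p+1$ and $T=\{(1,0,\dots,0)\}$. Let $F$ consist of 0 and the $n$ vectors with exactly one zero. The latter form a matrix of determinant $\pm p$, so the hull of $F$ is the whole space modulo every other prime. Modulo $p$, the coordinate sum separates $T$ from $F$. Hence an extension exists exactly when $p\in L$. □

Without additivity, theorem 3 still limits the tractable classes. Apart from a bounded number of exceptional factors and terms, they too are governed by shapes.

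**THEOREM 9**

Let $K$ be closed under simplification, and suppose that its extension problem is not NP-hard. Then there is a constant $c$ with the following property. From every DNF of the defining family one can delete at most $c$ terms, and all occurrences of at most $c$ variables, so that the remaining shapes lie in an ideal $S$ with $D(S)\subseteq K$.

*Proof*

Suppose that for each $c$ some DNF $\Phi_c$ of the family violates the conclusion. For a shape $s\ne(0,0)$, let $\nu_s(\Phi)$ be the largest number of pairwise variable-disjoint subterms of shape $s$ that can be taken from distinct terms of $\Phi$. By a diagonal argument, pass to a subsequence along which each $\nu_s(\Phi_c)$ is bounded or tends to infinity. The shapes of the second kind, together with $(0,0)$, form an ideal $S$.

Any read-once DNF with nonzero shapes in $S$ can be obtained, up to renaming, by deletions from $\Phi_c$ for large $c$. Indeed, its terms can be selected one at a time, because each earlier selection rules out only boundedly many of the disjoint subterms of a given shape. Thus $R(S)\subseteq K$. If some $g\in D(S)$ were outside $K$, theorems 1 and 3 would make the extension problem NP-hard. Hence $D(S)\subseteq K$.

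For each of the finitely many minimal shapes $s\notin S$, take a largest family of subterms as in the definition of $\nu_s(\Phi_c)$. Delete the terms they come from, and all occurrences of the variables of these subterms. The number of terms and variables concerned is bounded independently of $c$. By maximality, no remaining term has a subterm of shape $s$. So all remaining shapes lie in $S$, which contradicts the choice of $\Phi_c$ for large $c$. □

## 8. Conclusions

The procedures of [10] for positive and low-order theories explain each occurrence of the effect separately, and then collect the explanations. Among additive and thrift-compatible hypotheses, this method already handles every tractable case, unless P = NP.

The results also bear on how a thrifty theory should be read. Unless P = NP, every polynomial-time procedure that returns thrifty theories will sometimes exhibit any prescribed finite interaction of factors, even on data that variable-disjoint causes explain perfectly. This follows from theorem 3 and its proof. If the procedure always avoided $g$ on such data, inspecting the blocks of its output would decide Satisfiability.

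Two questions remain. First, the class in theorem 8(a) has an infinite description, and a dichotomy may still hold for classes given by finitely many forbidden subformulas. Second, our analyst only receives observations. We do not know how the classification changes when the analyst can also perform experiments.

## Appendix

An instance of *Label Cover* consists of a bipartite graph with edge set $E$, a finite set $\Sigma$ of labels, and a relation $R_e\subseteq\Sigma\times\Sigma$ for each edge $e=(u,v)$. A labelling $\lambda$ of the vertices satisfies $e$ if $(\lambda(u),\lambda(v))\in R_e$. The *value* of the instance is the largest fraction of edges satisfied by one labelling. We use two known results.

(LC1) For every $\varepsilon>0$ there is a fixed $\Sigma$ for which it is NP-hard to distinguish value 1 from value less than $\varepsilon$ [2,18].

(LC2) For instances of size $N$ with $|\Sigma|\le N$, in which for each $e$ and $\tau$ at most one $\sigma$ has $(\sigma,\tau)\in R_e$, it is NP-hard to distinguish value 1 from value at most $(\log N)^{-3}$ (corollary 1.4 of [11]).

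### PROOF OF THEOREM 3

Fix a DNF of $g$ with shapes in $S$, on $w$ variables. Let $G$ and $Z$ be the sets of true and false points of $g$. Put $r=|G|$ and fix $z\in Z$. We reduce from (LC1) with $\varepsilon=1/(2r^2)$. Let $H$ be the set of all maps $h:\Sigma\to G$. Its size is a constant.

*The data.* For every vertex $v$ and every $h\in H$, create a *block* $(v,h)$ of $w$ variables. We write $X[j]\in\{0,1\}^w$ for the part of a vector $X$ in block $j$. Create also one variable $t_e$ for every edge $e$.

For $e=(u,v)$, let $J_e$ be the set of blocks of $u$ and $v$. Let $B_e$ be the vector that equals $z$ in every block, has $t_e=1$, and has $t_{e'}=0$ for $e'\ne e$. A vector is *at* $e$ if it agrees with $B_e$ outside the blocks of $J_e$.

Let $F_e$ consist of the vectors $X$ at $e$ with $X[j]\in Z$ for all $j\in J_e$. Let $T_e$ consist of the vectors $X$ at $e$ with $X[j]\in G$ for all $j\in J_e$ that satisfy the following condition:

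$$\text{for every }(\sigma,\tau)\in R_e\text{ there is }h\in H\text{ with }X[u,h]=h(\sigma)\text{ or }X[v,h]=h(\tau).\tag{2}$$

Put $T=\bigcup_eT_e$ and $F=\bigcup_eF_e$. Every block of every vector of $F$ is a false point of $g$. In particular $T\cap F=\emptyset$.

The sets $T_e\cup F_e$ are pairwise disjoint, because of the variables $t_e$. Each has at most $M=2^{2w|H|}$ elements. Thus the construction takes polynomial time, and $m\le M|E|$. Set $\delta=1/(2M)$.

*Proof of (i).* Let $\lambda$ satisfy all edges. For each block $(v,h)$, choose one term of the DNF of $g$ that covers $h(\lambda(v))$, and write it on the variables of that block. The disjunction of these terms belongs to $R(S)$ and vanishes on $F$. It covers each $X\in T_e$, by (2) applied to the pair $(\lambda(u),\lambda(v))$.

*Proof of (ii).* Let $f'$ be obtained by discarding at most $\delta m\le|E|/2$ observations. Call $e$ *intact* if no vector of $T_e\cup F_e$ is discarded. At least half the edges are intact. Let $\psi$ be a thrifty theory of $f'$, written as a disjunction of patterns of $f'$. Assuming that $g$ is not a restriction of $\psi$, we show that the value is at least $\varepsilon$.

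Let $v$ be an end of an intact edge, fix one such edge $e$, and let $j$ be a block of $v$. Fix all variables outside $j$ as in $B_e$. The resulting restriction of $\psi$ vanishes on $Z$, because $e$ is intact. It differs from $g$, so it also vanishes at some point $\omega(j)\in G$. Consequently,

$$\text{no pattern of }\psi\text{ that uses only variables of block }j\text{ covers }\omega(j).\tag{3}$$

Define the list

$$L_v=\{\sigma\in\Sigma:\ h(\sigma)\ne\omega(v,h)\text{ for all }h\in H\}.$$

Then $|L_v|<r$. Otherwise some $h$ would map $L_v$ onto $G$, and we would have $h(\sigma)=\omega(v,h)$ for some $\sigma\in L_v$.

We claim that $R_e$ meets $L_u\times L_v$ for every intact edge $e=(u,v)$. Suppose that it does not. Let $X$ be the vector at $e$ with $X[j]=\omega(j)$ for all $j\in J_e$. For each $(\sigma,\tau)\in R_e$ we have $\sigma\notin L_u$ or $\tau\notin L_v$, which is condition (2). Hence $X\in T_e$, and some pattern $P$ of $\psi$ covers $X$.

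For $j\in J_e$, let $P_j$ be the conjunction of the literals of $P$ in block $j$. If each $P_j$ covered a point $z_j\in Z$, then $P$ would cover the vector at $e$ whose blocks in $J_e$ are the $z_j$. That vector belongs to $F_e$, so this is impossible.

Therefore some $P_j$ vanishes on $Z$, and hence on all of $F$. By the minimality of a pattern, $P=P_j$. So $P$ uses only variables of block $j$ and covers $\omega(j)$, contrary to (3). The claim follows.

Label each end $v$ of an intact edge by an element of $L_v$ chosen uniformly and independently, and label the other vertices arbitrarily. By the claim, these lists are nonempty and each intact edge is satisfied with probability at least $1/r^2$. The value is thus at least $1/(2r^2)=\varepsilon$. □

### PROOF OF THEOREM 7

(a) Take a variable $\xi_P\ge0$ for each valid term $P$ of order at most $k$. Require the sum of the $\xi_P$ over the terms covering any given $X\in T$ to be at least 1. Require the sum over the terms containing any given variable to be at most 1. A read-once theory gives a solution, so linear programming finds one.

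Put $\mu=\ln(4mn)$, and select each $P$ independently with probability $\min(1,\mu\xi_P)$. A given $X\in T$ stays uncovered with probability at most $e^{-\mu}$. The number of occurrences of a given variable has mean at most $\mu$. By Chernoff's bound it reaches $6\mu$ with probability at most $2^{-6\mu}\le e^{-\mu}$. The total failure probability is at most $(m+n)/(4mn)\le1/2$. Simplifying the selected DNF makes it thrifty and adds no occurrences.

(b) We reduce from (LC2). We may assume that $N$ is large, that $|\Sigma|=N$, and that every $R_e$ is nonempty. Put $r=\lfloor\log_2N\rfloor$. By [15] one can construct, in time polynomial in $N$, a family $\mathcal A$ of subsets of $\Sigma$ with the following property. For any two disjoint sets of at most $r$ labels each, some member of $\mathcal A$ contains the first and avoids the second.

Take a variable $x_v$ for each vertex, and a variable $y_{v\sigma}$ for each vertex and label. Call the terms $x_vy_{v\sigma}$ *links*. For $e=(u,v)$ and $A\in\mathcal A$, put

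$$B=\{\tau:\ (\sigma,\tau)\in R_e\text{ for some }\sigma\notin A\}.$$

Place in $T$ the vector $X(e,A)$ whose ones are $x_u$, $x_v$, the $y_{u\sigma}$ with $\sigma\in A$, and the $y_{v\tau}$ with $\tau\in B$. Place in $F$ the four vectors obtained from it by setting to zero, at each of $u$ and $v$, either the $x$-variable or all the $y$-variables.

Every $(\sigma,\tau)\in R_e$ has $\sigma\in A$ or $\tau\in B$. So each vector of $T$ is covered by a link, while no vector of $F$ is, and $T\cap F=\emptyset$. For the same reason, a labelling $\lambda$ satisfying all edges gives the read-once extension $\bigvee_vx_vy_{v\lambda(v)}$.

Conversely, take a DNF extension in which each variable occurs at most $r$ times. A term covering $X(e,A)$ contains a link, since otherwise it would cover one of the four associated vectors of $F$. Replace each term that covers a vector of $T$ by one link that it contains, and delete the other terms. The result still covers $T$. Let $L_v$ be the set of labels $\sigma$ for which $x_vy_{v\sigma}$ is present. Then $|L_v|\le r$.

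Suppose that $R_e$ misses $L_u\times L_v$ for some edge $e=(u,v)$. The labels $\sigma$ that $R_e$ pairs with members of $L_v$ number at most $r$, and none of them lies in $L_u$. Choose $A\in\mathcal A$ containing these labels and avoiding $L_u$. The associated set $B$ avoids $L_v$. Then $X(e,A)$ is uncovered, a contradiction.

A random labelling from the lists therefore satisfies each edge with probability at least $r^{-2}>(\log N)^{-3}$. So in the second case of (LC2), every DNF extension uses some variable more than $r$ times. Since $m$ and $n$ are polynomial in $N$, we have $r\ge c\log(2mn)$ for a constant $c>0$. □
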